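# Estimating pure states at the optimal rate using random single-qubit measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that $M$ snapshots of an $N$-qubit system, each obtained by measuring every qubit along an independent random direction, determine any pure state with expected infidelity $O(2^N/M)$. This is within an absolute constant of the best error attainable by any measurement, including collective measurements on all the copies. The directions may be uniform on the sphere or uniform over the three Pauli axes. The post-processing takes a number of exact-arithmetic operations polynomial in $2^N$ and $M$. The previous guarantee for such data was $O(N3^N/M)$, and specially designed single-qubit measurements were known to reach the optimal rate only up to factors polynomial in $N$. For a pure state, the snapshots therefore give the expectation values of all observables of bounded operator norm simultaneously, at the optimal rate. For a nearly pure state, the infidelity increases by at most a constant times the weight of the impurity.

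## 1 Introduction

A pure state of $N$ qubits is specified by $2^N$ amplitudes, and an estimate of these amplitudes predicts the expectation value of every observable. The cost of such an estimate is known exactly. With $M$ copies of a Haar-random pure state, every measurement leaves a mean infidelity of at least $(2^N-1)/(M+2^N)$ [1, 2]. This limit can be reached to within a constant factor by measuring one copy at a time [3, 4], even with circuits of logarithmic depth [5]. All these procedures entangle the qubits before reading them out.

Measurements of individual qubits are much easier to perform. Paini, Kalev, Padilha and Ruck [6] proposed measuring each qubit along a uniformly random direction and keeping the resulting snapshots as an *approximate quantum state*. The classical shadows of Huang, Kueng and Preskill [7] include the analogous protocol with random Pauli axes. In both works, expectation values are obtained from a linear estimator. Its precision is excellent for observables of small seminorm, but a single Pauli string of weight $N$ already requires of order $3^N$ snapshots. For the estimation of a whole pure state from uniformly chosen Pauli bases, the best guarantee has been an infidelity $O(N3^N/M)$ [4]. Grewal, Gupta, He, Sen and Singhal [8] asked whether nonadaptive single-qubit measurements can attain the optimal rate. They came within factors polynomial in $N$ and $\log M$ by replacing the uniform choice of bases with a specially designed one. We discuss these and other results in Sec. 4.

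It remains to ask whether the approximate state itself loses information about a pure state, or whether the loss comes from the way it is read. We show that, in the worst case over pure states, it loses at most a constant factor. Its $M$ snapshots yield an expected infidelity $O(2^N/M)$ for every pure state and every $M$, with no further factor depending on $N$. In particular, the question of [8] has an affirmative answer with no logarithmic loss.

The argument has two parts. First, the snapshots reveal at the optimal rate the state in which one qubit is left when all the others have been measured. Second, these conditional states confine the unknown vector to a subspace of dimension at most $2^{0.42N}$. That subspace is small enough that the remaining information can be collected with exponentially noisy estimators at a lower-order cost.

## 2 State estimation and the approximate quantum state

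We first recall the measurement procedure and state the result. We then give the three lemmas on which the estimator rests, and explain how they are combined. The proofs are in the appendices.

We write $\mathcal H$ for the space of the $N$ qubits, $\|\cdot\|_\infty$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are in base 2.

### 2.1 Snapshots

Each qubit of each copy is measured in the eigenbasis of $\vec\sigma\cdot\vec n$, giving an outcome $m=\pm1$. The unit vectors $\vec n$ are drawn independently from a fixed, known distribution. We only require it to be *isotropic*, meaning that

$$
\mathbb E[n_\alpha n_{\alpha'}]=\tfrac13\,\delta_{\alpha\alpha'},\qquad \alpha,\alpha'\in\{x,y,z\}. \tag{1}
$$

This covers both the uniform distribution on the sphere [6] and the uniform distribution on the Pauli axes [7].

We record the signed direction $\vec v=m\vec n$, and denote by $|\vec v\rangle$ the qubit state with Bloch vector $\vec v$. A *snapshot* is the list $v=(\vec v_1,\dots,\vec v_N)$, and the *approximate state* is a collection of $M$ independent snapshots. Let $\nu$ be the distribution of $\pm\vec n$ with a fair random sign. We also write $\nu$ for its products over qubits. A snapshot of $\rho$ then has density $2^N\langle v|\rho|v\rangle$ with respect to $\nu$. The kernel operator of a set $A$ of qubits is

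$$
K_A=\bigotimes_{i\in A}\tfrac12\,(\mathbb 1+3\,\vec\sigma\cdot\vec v_i). \tag{2}
$$

Its mean is the reduced state on $A$, and $\|K_A\|_\infty=2^{|A|}$. We omit the subscript when $A$ contains all the qubits.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $N\geqslant2$, let the directions be isotropic, and let $W_0\subseteq\mathcal H$ be a known subspace. From $M$ snapshots of $\rho$ one can compute a unit vector $\hat\psi$ such that, whenever*

$$
\rho\geqslant(1-\beta)\,|\psi\rangle\langle\psi| \tag{3}
$$

*for a unit vector $\psi\in W_0$ and some $\beta\in[0,1]$,*

$$
\mathbb E\big[1-|\langle\hat\psi|\psi\rangle|^2\big]\leqslant C\left(\frac{\dim W_0+2^{0.99N}}{M}+\beta\right). \tag{4}
$$

*The computation is randomised, does not require knowledge of $\beta$, and takes a number of operations polynomial in $2^N$ and $M$.*

We count operations in exact arithmetic. We treat as subroutines of polynomial cost the sampling of a direction, the diagonalisation of a matrix, and the minimisation of an explicit smooth convex function of two real variables.

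The main case is $W_0=\mathcal H$ and $\beta=0$, for which the bound is $O(2^N/M)$. For comparison, suppose that $\psi$ is Haar distributed in a space of dimension $D$. Then every measurement on $\psi^{\otimes M}$, followed by any estimator, obeys [1, 2]

$$
\mathbb E\big[1-|\langle\hat\psi|\psi\rangle|^2\big]\geqslant\frac{D-1}{M+D}. \tag{5}
$$

Since an infidelity never exceeds 1, the estimator of Theorem 1 is optimal for pure states up to a constant factor, for every $M$. The same holds inside any known subspace of dimension at least of order $2^{0.99N}$, such as the half-filling sector.

### 2.2 Conditional states

Let $A$ be a block of qubits, let $B$ be its complement, and let $u=v_B$ be the part of a snapshot outside $A$. Define the map from $\mathcal H$ to the space of $A$

$$
V_u=2^{|B|/2}\,\mathbb 1_A\otimes\langle u|,\qquad\text{so that}\qquad \int V_u^\dagger V_u\,d\nu(u)=\mathbb 1. \tag{6}
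$$

We write $\psi_u=V_u\psi$ and $\rho_u=V_u\rho V_u^\dagger$. The outcome $u$ has density $p(u)=\mathrm{Tr}\,\rho_u$. Given $u$, the rest of the snapshot is a snapshot of the *conditional state* $\rho_u/p(u)$. Hence

$$
\mathbb E[K_A\mid u]=\rho_u/p(u). \tag{7}
$$

Our first lemma bounds the noise in the matrix elements of the kernel. It is proved in App. A.

**Lemma 1.** *For a snapshot of any $k$-qubit state with isotropic directions, and any fixed matrices $X,Y$ with $2^k$ rows,*

$$
\mathbb E\,\|X^\dagger KY\|_F^2\leqslant(7/4)^k\,\|X\|_F^2\,\|Y\|_F^2 . \tag{8}
$$

Now partition the qubits into nonempty blocks $A_1,\dots,A_L$, each of size at most $k$. A *guess* for block $l$ is a measurable rule that assigns to each outcome $u$ outside $A_l$ an operator $\Gamma_l(u)\geqslant0$ on $A_l$, with $\mathrm{Tr}\,\Gamma_l(u)\leqslant1$. The *mismatch operator* of a set of guesses is

$$
H=\frac1L\sum_{l=1}^L\int V_u^\dagger\big(\mathbb 1-\Gamma_l(u)\big)V_u\,d\nu(u),\qquad 0\leqslant H\leqslant\mathbb 1, \tag{9}
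$$

where $V_u$ in the $l$th term refers to $A_l$. The number $\langle\psi|H|\psi\rangle$ is the average infidelity between the guesses and the conditional states of $\psi$.

A small mismatch does not determine the state. For example, the snapshot distributions of the two states $(|0\cdots0\rangle\pm|1\cdots1\rangle)/\sqrt2$ are exponentially close, and the same single-qubit guesses serve for both. The next lemma, proved in App. B, limits this ambiguity for arbitrary guesses. Here $h$ is the binary entropy.

**Lemma 2.** *Let the directions be isotropic, let $H$ be a mismatch operator, and let $0\leqslant\eta\leqslant1/2$. If $\langle w|H|w\rangle\leqslant\eta$ for every unit vector $w$ in a nonzero subspace $W$, then*

$$
\log\dim W\leqslant\frac{N-|A_L|}{3}+L\big[h(\eta)+\eta\log(2^k-1)\big]. \tag{10}
$$

The last lemma says that good guesses can be learned. For unit vectors we use the distance $\delta(\phi,\psi)=\min_\theta\|\phi-e^{i\theta}\psi\|$, which satisfies the triangle inequality and

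$$
1-|\langle\phi|\psi\rangle|^2\leqslant\delta(\phi,\psi)^2\leqslant2\big(1-|\langle\phi|\psi\rangle|^2\big). \tag{11}
$$

**Lemma 3.** *Let the directions be isotropic, let $0<\gamma\leqslant1$ and $0<r\leqslant2$, and suppose that Eq. (3) holds with $\beta\leqslant\gamma r^2$. We are given a unit vector $\phi$ with $\delta(\phi,\psi)\leqslant r$, a subspace $W$ containing $\phi$, and a partition into blocks of size at most $k$. Then, from*

$$
T=\left\lceil\frac{4800\cdot2^k\,(\dim W+1)}{\gamma^{5/2}\,r^2}\right\rceil \tag{12}
$$

*snapshots of $\rho$, one can construct guesses whose mismatch operator satisfies*

$$
\mathbb E\,\langle\psi|H|\psi\rangle\leqslant\mathrm{dist}(\psi,W)^2+6\gamma r^2. \tag{13}
$$

The construction is given in App. C. Two of its features matter below. Eq. (12) contains no logarithm of the dimension. Moreover, the factor $2^k$ enters only the number of snapshots, and does not amplify the part of $\psi$ lying outside $W$.

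### 2.3 One qubit, $N/2$ qubits, $N$ qubits

Suppose that we hold an estimate $\phi$ with $\delta(\phi,\psi)\leqslant r$. Initially any unit vector will do, with $r=2$. We improve it in three steps, each using fresh snapshots. The parameter $\gamma$ is a small absolute constant.

1. *One qubit.* Apply Lemma 3 to $W_0+\mathbb C\phi$ with blocks of one qubit. Let $W_1$ be the span of the low-lying eigenvectors of the mismatch operator.
2. *$N/2$ qubits.* Apply Lemma 3 to $W_1+\mathbb C\phi$ with two blocks, of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Let $W_2$ be the span of the low-lying eigenvectors of the new mismatch operator.
3. *$N$ qubits.* Compress the kernel $K$ to $W_2$, truncate its large eigenvalues, average over snapshots, and return a leading eigenvector.

By Eq. (13), with good probability $\psi$ is within $O(\sqrt\gamma\,r)$ of both subspaces. Lemma 2, with $\eta=1/100$ and $h(\eta)<0.081$, gives

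$$
\dim W_1\leqslant2^{0.42N},\qquad \dim W_2\leqslant2^{0.177N+1}. \tag{14}
$$

Since $\log(7/4)<0.808$, the costs are as follows, up to constant factors.

| Step | Dimension searched | Cost per dimension | Snapshots |
|---|---|---|---|
| 1 | $\dim W_0$ | $1/r^2$ | $\dim W_0/r^2$ |
| 2 | $2^{0.42N}$ | $2^{N/2}/r^2$ | $2^{0.92N}/r^2$ |
| 3 | $2^{0.177N}$ | $N(7/4)^N/r^2$ | $N2^{0.985N}/r^2$ |

The second step is needed because our bounds for going directly from $W_1$ to step 3 exceed $2^N$. The three steps together reduce $r$ by a constant factor. When they are repeated, the costs form a geometric series dominated by the last repetition. This proves Theorem 1, and App. D gives the details.

## 3 Expectation values, readout errors and unitaries

For a pure state, we estimate the expectation value of $O$ by $\langle\hat\psi|O|\hat\psi\rangle$. The largest error over observables with $\|O\|_\infty\leqslant1$ is $2(1-|\langle\hat\psi|\psi\rangle|^2)^{1/2}$. Theorem 1 with $W_0=\mathcal H$ therefore gives

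$$
\mathbb E\sup_{\|O\|_\infty\leqslant1}\big|\langle\hat\psi|O|\hat\psi\rangle-\langle\psi|O|\psi\rangle\big|^2\leqslant\frac{8C\,2^N}{M}. \tag{15}
$$

The bound does not involve the Pauli expansion of $O$, and the observable may be chosen after seeing the data.

No description obtained from $M$ copies improves on this rate. Suppose that some rule predicts all these expectation values with largest error $x$. The pure state that best fits the predictions has largest error at most $2x$ with respect to $\psi$, and hence infidelity at most $x^2$. Eq. (5) is therefore also a lower bound on $\mathbb E[x^2]$.

For comparison, the linear estimator of $\sigma_z^{\otimes N}$ has variance at least $(3^N-1)/M$ in every state. With random Pauli axes and $M$ of order $2^N$, the setting $z\cdots z$ is almost never measured, and yet Eq. (15) applies to this observable. Purity is essential here. The mixed states $(\mathbb 1\pm\sigma_z^{\otimes N})/2^N$ have snapshot densities $1\pm t$, with $t=\prod_i v_{i,z}$, and

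$$
\int\big(\sqrt{1+t}-\sqrt{1-t}\big)^2d\nu\leqslant2\int t^2d\nu=2\cdot3^{-N}.
$$

Any post-processing thus needs of order $3^N$ snapshots to distinguish them.

Weak readout errors are covered by Eq. (3). Suppose that each outcome is flipped independently with probability $p_{\rm err}\leqslant1/2$. This shrinks each Bloch vector by $1-2p_{\rm err}$. It is equivalent to applying, before an ideal measurement, each of the three Pauli operators with probability $p_{\rm err}/2$ on each qubit. Eq. (3) then holds with $\beta\leqslant\frac32Np_{\rm err}$, so a pure state is estimated with expected infidelity

$$
O\big(2^N/M+Np_{\rm err}\big). \tag{16}
$$

No calibration of $p_{\rm err}$ is required.

Finally, let $U$ be an unknown $N$-qubit unitary. Draw $u$ from $\nu$, prepare the complex-conjugate product state $|\bar u\rangle$, apply $U$ and take a snapshot $v$. The pair $(v,u)$ has density $2^N|\langle v|U|\bar u\rangle|^2$. It is therefore a snapshot of the $2N$-qubit state $|U\rangle=(U\otimes\mathbb 1)|\Phi\rangle$, where $|\Phi\rangle=2^{-N/2}\sum_x|x,x\rangle$.

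Write the estimate of this state as $(X\otimes\mathbb 1)|\Phi\rangle$, and let $\hat U$ be a unitary polar factor of $X$. Since $\hat U$ is a unitary closest to $X$ in Frobenius norm, replacing $X$ with $\hat U$ at most doubles the distance $\delta$ to $|U\rangle$. After $M$ uses of $U$, with only single-qubit preparations and measurements,

$$
\mathbb E\Big[1-4^{-N}\big|\mathrm{Tr}[\hat U^\dagger U]\big|^2\Big]=O(4^N/M). \tag{17}
$$

## 4 Related work

*Quantum state tomography.* The closest results are those of Guţă, Kahn, Kueng and Tropp [4] and of Grewal et al. [8]. The former use uniformly allocated Pauli bases and require $O(N3^N/\epsilon)$ copies for infidelity $\epsilon$. The latter require $2^N\mathrm{poly}(N,\log(1/\epsilon))/\epsilon$ copies. They measure a prefix of the qubits in the computational basis and assemble the resulting conditional states along a binary tree. Uniformly random directions do not supply this tree structure.

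Theorem 1 removes the overhead of [8] and does so with the uniform design. To our knowledge, no scheme restricted to single-qubit measurements was previously known to match Eq. (5) up to a constant for all pure states. The algorithm of [8] runs in nearly linear time, which ours does not. For general mixed states, single-qubit measurements are provably suboptimal, with a cost that grows essentially as $10^N$ [9].

*Certification and metrology.* Operators of the form (9) underlie the shadow overlap of Huang, Preskill and Soleimanifar [10], its versions with random bases [11], and applications to local parameter estimation [12]. These works rely on a spectral gap, which is established for typical or structured states, or is obtained through adaptivity. Nonadaptive single-qubit measurements cannot certify every state with polynomially many copies [13]. A similar instability, caused by weakly connected components, is familiar in phase retrieval [14]. Lemma 2 replaces the gap with a count of the small eigenvalues, and this count holds for all states.

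*Fidelity estimation.* Bounds of the kind in Lemma 1 are not new. Acharya, Dharmavarapu, Liu and Yu [15] proved that the variance of the Pauli shadow estimator of any fidelity is $O(2^{0.9675N})$, and the exponent $0.7716$ is reported in [16]. We include a short proof of an intermediate exponent, which is sufficient for our purpose.

*Techniques.* The proof of Lemma 2 is in the spirit of Kim's use of strong subadditivity to bound the dimension of a code space [17]. For Pauli axes, its constant $1/3$ is the entropic uncertainty relation of Sánchez [18]. Lemma 3 uses the square-root regulariser of Audibert and Bubeck [19], in the matrix form that Allen-Zhu, Liao and Orecchia [20] related to the barrier method of Batson, Spielman and Srivastava [21]. As in those works, it avoids a logarithm of the dimension. The truncation in step 3 follows Minsker [22].

## 5 Conclusions and outlook

We have shown that random single-qubit snapshots estimate every pure state at the optimal rate. The same data can thus be used in two ways. A few snapshots give the expectation value of an observable of small seminorm, as shown in [6]. For a pure state, of order $2^N$ snapshots give those of all bounded observables at once, and no measurement can do so with asymptotically fewer copies.

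The constant $C$ produced by our proof is very large, and the estimator is not intended as a practical algorithm. It would be valuable to know whether maximum likelihood, or another simple estimator, achieves the same rate. Our treatment of readout errors is informative only when $Np_{\rm err}$ is small, and we have not determined the optimal rate at a fixed error per qubit. Finally, the arguments of Apps. B and C depend on the measurement mainly through its product structure, its rank-one outcomes and a few single-site constants. They may therefore extend to snapshots derived from other tomographic groups.

## References

[1] M. Hayashi, Asymptotic estimation theory for a finite-dimensional pure state model, J. Phys. A 31, 4633 (1998).

[2] D. Bruß and C. Macchiavello, Optimal state estimation for $d$-dimensional quantum systems, Phys. Lett. A 253, 249 (1999).

[3] R. Kueng, H. Rauhut and U. Terstiege, Low rank matrix recovery from rank one measurements, Appl. Comput. Harmon. Anal. 42, 88 (2017).

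[4] M. Guţă, J. Kahn, R. Kueng and J. A. Tropp, Fast state tomography with optimal error bounds, J. Phys. A 53, 204001 (2020).

[5] G. Cho and D. Kim, Shadow bootstrapping: Nearly minimal-setting pure-state tomography with shallow Clifford measurements, arXiv:2611.06073.

[6] M. Paini, A. Kalev, D. Padilha and B. Ruck, Estimating expectation values using approximate quantum states, Quantum 5, 413 (2021).

[7] H.-Y. Huang, R. Kueng and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. 16, 1050 (2020).

[8] S. Grewal, M. Gupta, W. He, A. Sen and M. Singhal, Nearly time-optimal pure state tomography with Pauli measurements, arXiv:2601.04444.

[9] J. Acharya, A. Dharmavarapu, Y. Liu and N. Yu, Pauli measurements are near-optimal for single-qubit tomography, preprint (2025).

[10] H.-Y. Huang, J. Preskill and M. Soleimanifar, Certifying almost all quantum states with few single-qubit measurements, arXiv:2404.07281.

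[11] Z. Du, J. Liu, E. X. Huber, Z.-W. Liu and X. Ma, Certifying localizable quantum properties with constant sample complexity, arXiv:2509.17580.

[12] L. Mao, S. Chen, H.-Y. Huang, J. Preskill and S. Zhou, Near-optimal quantum metrology with few-qubit measurements, arXiv:2608.01617.

[13] M. Gupta, W. He and R. O'Donnell, Few single-qubit measurements suffice to certify any quantum state, arXiv:2506.11355.

[14] P. Grohs and M. Rathmair, Stable Gabor phase retrieval and spectral clustering, Commun. Pure Appl. Math. 72, 981 (2019).

[15] J. Acharya, A. Dharmavarapu, Y. Liu and N. Yu, Sublinear copies suffice for fidelity estimation with Pauli measurements, arXiv:2609.35547.

[16] S. Senge, LAIF: Autoresearch for the rest of us, arXiv:2612.01141.

[17] I. H. Kim, Long-range entanglement is necessary for a topological storage of quantum information, Phys. Rev. Lett. 111, 080503 (2013).

[18] J. Sánchez, Entropic uncertainty and certainty relations for complementary observables, Phys. Lett. A 173, 233 (1993).

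[19] J.-Y. Audibert and S. Bubeck, Minimax policies for adversarial and stochastic bandits, COLT (2009).

[20] Z. Allen-Zhu, Z. Liao and L. Orecchia, Spectral sparsification and regret minimization beyond matrix multiplicative updates, STOC (2015).

[21] J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. 41, 1704 (2012).

[22] S. Minsker, Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries, Ann. Statist. 46, 2871 (2018).

[23] G. Lindblad, Expectations and entropy inequalities for finite quantum systems, Commun. Math. Phys. 39, 111 (1974).

[24] J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12, 389 (2012).

## A Matrix elements of the kernel

We prove Lemma 1. By summing over the columns of $X$ and $Y$, it suffices to show that $\mathbb E|\langle a|K|b\rangle|^2\leqslant(7/4)^k$ for unit vectors $a,b$.

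Consider three copies of one qubit. Let $F_{ij}$ be the swaps and $P_{\rm sym}$ the projector onto the symmetric subspace. Then $\vec\sigma_i\cdot\vec\sigma_j=2F_{ij}-\mathbb 1$ and $F_{12}+F_{13}+F_{23}=3P_{\rm sym}$. The odd moments of $\nu$ vanish and its second moments are given by Eq. (1). For the one-qubit kernel $K_1$ we obtain

$$
\begin{aligned}
\int2|\vec v\rangle\langle\vec v|\otimes K_1\otimes K_1\,d\nu
&=\tfrac14\big(\mathbb 1+\vec\sigma_1\cdot\vec\sigma_2+\vec\sigma_1\cdot\vec\sigma_3+3\,\vec\sigma_2\cdot\vec\sigma_3\big)\\
&=\tfrac32P_{\rm sym}+F_{23}-\mathbb 1 .
\end{aligned} \tag{18}
$$

Multiplying on the right by $F_{23}$ gives $\Theta=\frac32P_{\rm sym}+2P^-$, where $P^-=(\mathbb 1-F_{23})/2$. Since $|\langle a|K|b\rangle|^2=\langle a,b|K\otimes K|b,a\rangle$, a snapshot of a state $\omega$ satisfies

$$
\mathbb E\,|\langle a|K|b\rangle|^2=\mathrm{Tr}\big[\Theta^{\otimes k}\,(\omega\otimes|a\rangle\langle a|\otimes|b\rangle\langle b|)\big]. \tag{19}
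$$

From $P_{\rm sym}\leqslant\mathbb 1-P^-$ we get

$$
0\leqslant\Theta\leqslant\Theta',\qquad \Theta'=\tfrac74\mathbb 1-\tfrac14F_{23},
$$

and therefore $\Theta^{\otimes k}\leqslant\Theta'^{\otimes k}$. The operator $\Theta'$ acts trivially on the first copy, so Eq. (19) is at most $\langle a,b|\Theta'^{\otimes k}|a,b\rangle$.

Transposing the last copy replaces $b$ with its complex conjugate. It also replaces each swap with $2|\Phi_1\rangle\langle\Phi_1|$, where $|\Phi_1\rangle=(|00\rangle+|11\rangle)/\sqrt2$. Thus

$$
\langle a,b|\Theta'^{\otimes k}|a,b\rangle=\langle a,\bar b|\big(\tfrac74\mathbb 1-\tfrac12|\Phi_1\rangle\langle\Phi_1|\big)^{\otimes k}|a,\bar b\rangle\leqslant(7/4)^k.\qquad\blacksquare
$$

## B Subspaces of small mismatch

We prove Lemma 2. Let $\omega$ be the maximally mixed state on $W$, and let $|\Xi\rangle$ be a purification of $\omega$ with a reference system. For a set $X$ of qubits, define the operator on the reference

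$$
\Omega_X(v_X)=2^{|X|}\,\mathrm{Tr}_{X^c}\big[\langle v_X|\Xi\rangle\langle\Xi|v_X\rangle\big].
$$

Its trace $p_X$ is the density of the outcomes $v_X$ in the state $\omega$. If $Y$ is disjoint from $X$, then $\int\Omega_{X\cup Y}\,d\nu(v_Y)=\Omega_X$ and $\Omega_{X\cup Y}\leqslant2^{|Y|}\Omega_X$. With $S$ the von Neumann entropy, set

$$
s(X)=\int p_X\,S(\Omega_X/p_X)\,d\nu,\qquad c(X)=\int p_X\log p_X\,d\nu\geqslant0,
$$

$$
f(X)=s(X)-c(X)=-\int\mathrm{Tr}[\Omega_X\log\Omega_X]\,d\nu .
$$

We have $f(\emptyset)=\log\dim W$. Once all the qubits are measured the reference is pure, so $f([N])=-c([N])$, where $[N]$ is the set of all qubits.

*Strong subadditivity.* The relative entropy $S(\Omega\|\Omega')=\mathrm{Tr}[\Omega(\log\Omega-\log\Omega')]$ is jointly convex on pairs of positive operators [23]. For disjoint $X$ and $Y$,

$$
f(X)-f(X\cup Y)=\int S(\Omega_{X\cup Y}\|\Omega_X)\,d\nu .
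$$

By Jensen's inequality, this quantity does not decrease when $X$ is enlarged within the complement of $Y$. Let $B_l$ be the complement of $A_l$. Adding the blocks one at a time, and enlarging $A_1\cup\dots\cup A_{l-1}$ to $B_l$, we obtain

$$
f(\emptyset)-f([N])\leqslant\sum_{l=1}^L\big[f(B_l)-f([N])\big].
$$

In terms of $s$ and $c$, this reads

$$
\log\dim W+c([N])\leqslant\sum_{l=1}^Ls(B_l)+\sum_{l=1}^L\big[c([N])-c(B_l)\big]. \tag{20}
$$

*The terms containing $c$.* Given $v_X$, a further qubit $i$ has some Bloch vector $\vec b$. Its outcome has conditional density $1+t$, with $t=\vec b\cdot\vec v_i$. The symmetry of $\nu$ gives

$$
\int(1+t)\log(1+t)\,d\nu=\int\frac{(1+t)\log(1+t)+(1-t)\log(1-t)}{2}\,d\nu\leqslant\int t^2d\nu\leqslant\frac13 . \tag{21}
$$

The first inequality holds because the symmetrised integrand is a power series in $t^2$ with nonnegative coefficients, equal to 0 at $t=0$ and to 1 at $t=1$. The second is Eq. (1).

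It follows that $c(X\cup\{i\})-c(X)\leqslant1/3$, and so $c([N])-c(B_l)\leqslant|A_l|/3$. We use this for $l<L$. For $l=L$ we use $c([N])-c(B_L)\leqslant c([N])$, which cancels the corresponding term on the left of Eq. (20). Hence

$$
\log\dim W\leqslant\frac{N-|A_L|}3+\sum_{l=1}^Ls(B_l). \tag{22}
$$

*The terms containing $s$.* Given $u=v_{B_l}$, the joint state of $A_l$ and the reference is pure. Thus $s(B_l)$ is the average entropy of the conditional state $\omega_u/p_{B_l}(u)$ on $A_l$. If the largest eigenvalue of this state is $1-x_l(u)$, its entropy is at most $g(x_l(u))$, where

$$
g(x)=h(x)+x\log(2^k-1).
$$

Because $\mathrm{Tr}\,\Gamma_l(u)\leqslant1$, we have $\mathrm{Tr}[\omega_u\Gamma_l(u)]\leqslant p_{B_l}(u)(1-x_l(u))$. Therefore

$$
\frac1L\sum_l\int p_{B_l}(u)\,x_l(u)\,d\nu\leqslant\mathrm{Tr}[\omega H]\leqslant\eta .
$$

The function $g$ is concave on $[0,1]$ and increasing on $[0,1/2]$. Jensen's inequality gives $\sum_ls(B_l)\leqslant Lg(\eta)$, and Eq. (22) becomes Eq. (10). $\blacksquare$

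## C Learning the conditional states

We prove Lemma 3. Throughout, a quotient whose numerator and denominator both vanish is set to zero.

### C.1 The procedure

Let $\mathcal K=\mathbb C\oplus W\oplus\mathbb C$. Let $E=|0\rangle\langle0|$ be the projector onto the first summand, and let $E'=\mathbb 1-E$, which has rank $n=\dim W+1$. Define maps from $\mathcal K$ to $\mathcal H$ by

$$
J_0(a,w,b)=a\phi,\qquad J_1(a,w,b)=rw,\qquad J=J_0+J_1 .
$$

Our hypotheses are the operators $J\tau J^\dagger$, with $\tau$ in

$$
\mathcal T=\{\tau\geqslant0:\ \mathrm{Tr}[\tau E]=\mathrm{Tr}[\tau E']=1\}.
$$

For a Hermitian operator $\Lambda$ on $\mathcal K$, define

$$
\Psi(\Lambda)=\min\big\{x+y+\mathrm{Tr}\,Q^{-1}:\ x,y\in\mathbb R,\ \ Q=xE+yE'-\Lambda>0\big\}. \tag{23}
$$

The objective is strictly convex and diverges both at the boundary of its domain and at infinity, so it has a unique minimiser. At the minimiser we set $\tau(\Lambda)=Q^{-2}$. The two stationarity conditions say precisely that $\tau(\Lambda)\in\mathcal T$. Positivity of $Q$, and the choice $x=1$, $y=\sqrt n$ for $\Lambda=0$, give respectively

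$$
\mathrm{Tr}[\tau'\Lambda]\leqslant\Psi(\Lambda)\quad\text{for all }\tau'\in\mathcal T,\qquad\quad\Psi(0)\leqslant4\sqrt n . \tag{24}
$$

Set

$$
\mu=\frac\gamma n,\qquad\alpha=\frac{\gamma\sqrt\mu}{1200\cdot2^k},\qquad\Lambda_1=0 .
$$

For $t=1,\dots,T$, let $\tau_t=\tau(\Lambda_t)$ and $R_t=(\tau_t+\mu E')^{1/2}$. For each block $l$ define

$$
q_{l,t}(u)=\|V_uJR_t\|_F^2,\qquad\Gamma_{l,t}(u)=\frac{V_uJ\tau_tJ^\dagger V_u^\dagger}{q_{l,t}(u)} . \tag{25}
$$

Since $\tau_t\leqslant R_t^2$, each $\Gamma_{l,t}$ is a guess. Since $R_t$ is invertible, $q_{l,t}(u)$ vanishes only when $V_uJ=0$.

Next, choose $l$ uniformly at random and take a fresh snapshot. Let $u$ be its part outside $A_l$, and let $\hat\phi_u=\phi_u/\|\phi_u\|$. Update

$$
G_t=\frac{J^\dagger V_u^\dagger K_{A_l}V_uJ}{q_{l,t}(u)}-J^\dagger J-\big(\langle\hat\phi_u|K_{A_l}|\hat\phi_u\rangle-1\big)E,\qquad\Lambda_{t+1}=\Lambda_t+\alpha G_t . \tag{26}
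$$

The output guesses are $\Gamma_l=T^{-1}\sum_t\Gamma_{l,t}$. Their mismatch operator is $H=T^{-1}\sum_tH_t$, where $H_t$ belongs to the guesses $\Gamma_{l,t}$.

For the analysis, choose the phase of $\psi$ so that $\|\psi-\phi\|\leqslant r$. Let $\chi$ be the orthogonal projection of $\psi$ onto $W$. Since $\phi\in W$, we can write $\chi=\phi+re$ with $e\in W$ and $\|e\|\leqslant1$. Put $z=(1,e,\sqrt{1-\|e\|^2})$ and $\tau^*=|z\rangle\langle z|$. Then

$$
\tau^*\in\mathcal T,\qquad Jz=\chi,\qquad\langle\chi|\psi\rangle=\|\chi\|^2=1-\mathrm{dist}(\psi,W)^2 .
$$

We write $\mathbb E_t$ for the expectation given the first $t-1$ updates. When $t$ and $l$ are fixed we drop them from $\tau$, $R$, $q$ and $\Gamma$, and write $K$ for $K_{A_l}$.

### C.2 The mean of an update

Fix the block $l$. The multiple of $E$ in Eq. (26) does not contribute to $\mathrm{Tr}[(\tau^*-\tau)G_t]$. By Eq. (7), the mean of this quantity over the snapshot is

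$$
\int\frac{\langle\chi_u|\rho_u|\chi_u\rangle}{q(u)}\,d\nu-\|\chi\|^2-\int\mathrm{Tr}[\rho_u\Gamma(u)]\,d\nu+\mathrm{Tr}[J\tau J^\dagger]. \tag{27}
$$

We bound the first term using Eq. (3), the inequality $a^2/q\geqslant2a-q$, and Eq. (6):

$$
\begin{aligned}
\int\frac{\langle\chi_u|\rho_u|\chi_u\rangle}{q(u)}\,d\nu
&\geqslant2\sqrt{1-\beta}\int|\langle\chi_u|\psi_u\rangle|\,d\nu-\int q\,d\nu\\
&\geqslant2\|\chi\|^2-2\beta-\int q\,d\nu .
\end{aligned}
$$

Also by Eq. (6),

$$
\int q\,d\nu=\mathrm{Tr}[J\tau J^\dagger]+\mu r^2\dim W\leqslant\mathrm{Tr}[J\tau J^\dagger]+\gamma r^2 .
$$

Substituting into Eq. (27) and averaging over $l$, we arrive at

$$
\mathbb E_t\,\mathrm{Tr}[(\tau^*-\tau_t)G_t]\geqslant\mathrm{Tr}[\rho H_t]-\mathrm{dist}(\psi,W)^2-2\beta-\gamma r^2 . \tag{28}
$$

### C.3 The size of an update

The constraints defining $\mathcal T$ give

$$
\|J_0R\|_F=1,\qquad\|V_uJ_0R\|_F=\|\phi_u\|,\qquad\|J_1R\|_F^2\leqslant(1+\gamma)r^2\leqslant2r^2 .
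$$

Introduce the normalised matrices

$$
X=\frac{V_uJR}{\|V_uJR\|_F},\qquad Y=\frac{V_uJ_0R}{\|V_uJ_0R\|_F}=|\hat\phi_u\rangle\langle0|R .
$$

Since $J_0^\dagger J_0=E$, Eq. (26) becomes

$$
RG_tR=\big(X^\dagger KX-Y^\dagger KY\big)-R\big(J^\dagger J-J_0^\dagger J_0\big)R . \tag{29}
$$

The second term has Frobenius norm at most $2\sqrt2\,r+2r^2\leqslant7r$, because $r\leqslant2$. Using $\|K\|_\infty\leqslant2^k$ and $k\geqslant1$, we get

$$
\|RG_tR\|_\infty\leqslant2\cdot2^k+14\leqslant9\cdot2^k . \tag{30}
$$

The first term of Eq. (29) equals $(X-Y)^\dagger KX+Y^\dagger K(X-Y)$. Given $u$, the matrices $X$ and $Y$ are fixed. Lemma 1, applied to the conditional state, bounds the mean squared Frobenius norm of this term by $4\cdot2^k\|X-Y\|_F^2$.

To average over $u$, we use two elementary bounds for the difference of normalised vectors,

$$
\|X-Y\|_F\leqslant2,\qquad\|\phi_u\|\,\|X-Y\|_F\leqslant2\,\|V_uJ_1R\|_F .
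$$

The operator $\rho'=\rho-(1-\beta)|\psi\rangle\langle\psi|$ is positive and has trace $\beta\leqslant r^2$, and

$$
p(u)\leqslant2\|\phi_u\|^2+2\|\psi_u-\phi_u\|^2+\mathrm{Tr}\,\rho'_u .
$$

Therefore

$$
\int p(u)\,\|X-Y\|_F^2\,d\nu\leqslant8\|J_1R\|_F^2+8r^2+4\beta\leqslant28r^2 .
$$

Combining the two terms of Eq. (29),

$$
\mathbb E_t\|RG_tR\|_F^2\leqslant2\cdot4\cdot2^k\cdot28r^2+2\cdot49r^2\leqslant300\cdot2^kr^2 . \tag{31}
$$

### C.4 The growth of the potential

Let $Q$ be the minimising operator in Eq. (23) for $\Lambda_t$, so that $Q^{-1}=\tau^{1/2}$. We first compare it with $R$. For $\xi\in\mathcal K$, the constraints on $\tau$ imply

$$
\|E\xi\|=\|\tau^{1/2}E\xi\|\leqslant\|\tau^{1/2}\xi\|+\|\tau^{1/2}E'\xi\|\leqslant\|\tau^{1/2}\xi\|+\|E'\xi\| .
$$

Hence $\mathbb 1\leqslant2\tau+3E'$ and, as $\mu\leqslant1$, also $\mu\mathbb 1\leqslant3R^2$. It follows that $2\sqrt\mu\,\tau^{1/2}\leqslant\tau+\mu\mathbb 1\leqslant4R^2$. Together with $\tau\leqslant R^2$, this gives

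$$
\|R^{-1}Q^{-1/2}\|_\infty^2\leqslant\frac2{\sqrt\mu},\qquad\|R^{-1}Q^{-1}\|_\infty\leqslant1 . \tag{32}
$$

Let $Z=\alpha\,Q^{-1/2}G_tQ^{-1/2}$. By Eqs. (30) and (32), $\|Z\|_\infty\leqslant18\cdot2^k\alpha/\sqrt\mu\leqslant1/2$. Thus $Q-\alpha G_t>0$ and $(\mathbb 1-Z)^{-1}\leqslant\mathbb 1+Z+2Z^2$. We may therefore use the same $x$ and $y$ in Eq. (23) for $\Lambda_{t+1}$, which yields

$$
\begin{aligned}
\Psi(\Lambda_{t+1})-\Psi(\Lambda_t)
&\leqslant\mathrm{Tr}\big[Q^{-1}(Z+2Z^2)\big]\\
&=\alpha\,\mathrm{Tr}[\tau_tG_t]+2\alpha^2\|Q^{-1}G_tQ^{-1/2}\|_F^2\\
&\leqslant\alpha\,\mathrm{Tr}[\tau_tG_t]+\frac{4\alpha^2}{\sqrt\mu}\,\|R_tG_tR_t\|_F^2 .
\end{aligned} \tag{33}
$$

The last line uses Eq. (32). We sum over $t$, apply Eq. (24) with $\tau'=\tau^*$, and take expectations using Eq. (31):

$$
\frac1T\sum_{t=1}^T\mathbb E\,\mathrm{Tr}[(\tau^*-\tau_t)G_t]\leqslant\frac{4\sqrt n}{\alpha T}+\frac{1200\cdot2^k\alpha r^2}{\sqrt\mu}\leqslant2\gamma r^2 . \tag{34}
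$$

The last inequality follows from the values of $\alpha$ and $T$. Eqs. (28) and (34) give

$$
\mathbb E\,\mathrm{Tr}[\rho H]\leqslant\mathrm{dist}(\psi,W)^2+2\beta+3\gamma r^2 .
$$

Finally, Eq. (3) and $0\leqslant H\leqslant\mathbb 1$ imply $\langle\psi|H|\psi\rangle\leqslant\mathrm{Tr}[\rho H]+\beta$. Since $\beta\leqslant\gamma r^2$, Eq. (13) follows. $\blacksquare$

## D The complete estimator

We prove Theorem 1. Let $D_*=\dim W_0+2^{0.99N}$, and let $\gamma\leqslant1/800$ be an absolute constant to be fixed below.

### D.1 One refinement

The input is a unit vector $\phi$ and a number $0<r\leqslant2$. Put $\zeta=\sqrt\gamma\,r$, so that $\zeta^2\leqslant1/200$. We show that the three steps of Sec. 2.3 use at most $C_1D_*/r^2$ snapshots, for an absolute constant $C_1$, and return a unit vector $\phi'$ such that

$$
\Pr\big[\delta(\phi',\psi)\leqslant r/6\big]\geqslant3/4\qquad\text{whenever }\ \delta(\phi,\psi)\leqslant r\ \text{ and }\ \beta\leqslant\zeta^2 . \tag{35}
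$$

*From guesses to a subspace.* The operator $\mathbb 1-H$ is the mean of $V_u^\dagger\Gamma_l(u)V_u$ over a uniform $l$ and $u\sim\nu$. This integrand has Frobenius norm at most $2^N$. We average it over $\lceil100\cdot4^N/\zeta^4\rceil$ classically generated pairs $(l,u)$, which consumes no snapshots. By Chebyshev's inequality, the resulting Hermitian approximation $\tilde H$ obeys $\|\tilde H-H\|_\infty\leqslant\zeta^2$ with probability at least $0.99$.

Let $W(H)$ be the span of the eigenvectors of $\tilde H$ with eigenvalue at most $1/200$. When the approximation succeeds, $W(H)$ satisfies the mismatch condition of Lemma 2 with $\eta=1/100$. Moreover $\tilde H+\zeta^2\mathbb 1\geqslant0$, and therefore

$$
\mathrm{dist}(\psi,W(H))^2\leqslant200\,\langle\psi|(\tilde H+\zeta^2\mathbb 1)|\psi\rangle\leqslant200\big(\langle\psi|H|\psi\rangle+2\zeta^2\big). \tag{36}
$$

*Steps 1 and 2.* Let $H^{(1)}$ and $H^{(2)}$ be the two mismatch operators, and set $W_i=W(H^{(i)})$. If either bound in Eq. (14) is violated, we stop and return $\phi$. By Lemma 2 this can happen only if one of the two approximations has failed.

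Assume now the conditions in Eq. (35). Since $\psi\in W_0$, Lemma 3 gives $\mathbb E\langle\psi|H^{(1)}|\psi\rangle\leqslant6\zeta^2$. By Markov's inequality and Eq. (36), except with probability $0.06$ the approximation succeeds and

$$
\mathrm{dist}(\psi,W_1)^2\leqslant c_1\zeta^2,\qquad c_1=200\cdot122 .
$$

Conditionally on this event, Lemma 3 gives $\mathbb E\langle\psi|H^{(2)}|\psi\rangle\leqslant(c_1+6)\zeta^2$. In the same way, except with a further probability $0.06$, the second approximation succeeds and

$$
\mathrm{dist}(\psi,W_2)^2\leqslant c_2\zeta^2,\qquad c_2=200\,[\,20(c_1+6)+2\,]. \tag{37}
$$

The constants $c_1$ and $c_2$ do not depend on $\gamma$.

*Step 3.* Let $\Pi$ be the projector onto $W_2$, and let $Z=\Pi K\Pi$, whose mean is $\Pi\rho\Pi$. For every unit vector $w$, Lemma 1 and Eq. (14) give

$$
\langle w|\mathbb E[Z^2]|w\rangle=\mathbb E\|\Pi K\Pi w\|^2\leqslant(7/4)^N\dim W_2\leqslant\Sigma,\qquad\Sigma=2^{0.985N+1}.
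$$

Let $\bar Z$ be obtained from $Z$ by clipping its eigenvalues to $[-\lambda,\lambda]$, with $\lambda=\Sigma/\zeta$. Then $-Z^2/\lambda\leqslant Z-\bar Z\leqslant Z^2/\lambda$ and $\bar Z^2\leqslant Z^2$. In particular, $\|\mathbb E\bar Z-\Pi\rho\Pi\|_\infty\leqslant\zeta$.

Let $\hat\rho$ be the average of $\bar Z$ over $T=\lceil20N\Sigma/\zeta^2\rceil$ fresh snapshots. The matrix Bernstein inequality [24] states that independent centred Hermitian $d\times d$ matrices $Y_t$ with $\|Y_t\|_\infty\leqslant b$ and $\|\mathbb EY_t^2\|_\infty\leqslant\Sigma$ satisfy

$$
\Pr\Big[\Big\|\frac1T\sum_{t=1}^TY_t\Big\|_\infty\geqslant\zeta\Big]\leqslant2d\,\exp\Big(-\frac{T\zeta^2}{2\Sigma+2b\zeta/3}\Big).
$$

We apply it to the copies of $\bar Z-\mathbb E\bar Z$, with $b=2\lambda$ and $d=2^N$. The right-hand side is then at most $2^{N+1}e^{-6N}\leqslant0.01$.

By Eq. (3), $\|\rho-|\psi\rangle\langle\psi|\|_\infty\leqslant\beta\leqslant\zeta$. With total probability at least $0.87$, we thus have

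$$
\Delta:=\big\|\hat\rho-|\psi\rangle\langle\psi|\big\|_\infty\leqslant3\zeta+2\,\mathrm{dist}(\psi,W_2)\leqslant c_3\zeta,\qquad c_3=3+2\sqrt{c_2}\,.
$$

We now fix $\gamma=(18c_3)^{-2}$, so that $\Delta\leqslant r/18\leqslant1/9$. Let $\phi'$ be a unit eigenvector of $\hat\rho$ for its largest eigenvalue, which is at least $1-\Delta$. Projecting the eigenvalue equation onto the complement of $\psi$ shows that the component of $\phi'$ orthogonal to $\psi$ has norm at most $\Delta/(1-\Delta)$. By Eq. (11), $\delta(\phi',\psi)\leqslant3\Delta\leqslant r/6$. This proves Eq. (35).

Because of the stopping rule, the number of snapshots is always

$$
O\big((\dim W_0+2^{0.92N}+N2^{0.985N})/r^2\big),
$$

which is at most $C_1D_*/r^2$. The number of operations is polynomial in $2^N$ and $1/r$.

### D.2 Iteration

Let $r_j=2^{1-j}$, let $\phi_0$ be any unit vector, and let $I$ be the number of rounds. In round $j=0,\dots,I-1$ we run $17(I-j)$ independent refinements with input $(\phi_j,r_j)$. Among their outputs we select the first that lies within distance $r_j/3$ of more than half of the outputs. If such an output exists and lies within $2r_j$ of $\phi_j$, it becomes $\phi_{j+1}$. Otherwise we set $\phi_{j+1}=\phi_j$. The final estimate is $\hat\psi=\phi_I$.

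The total number of snapshots is at most

$$
\sum_{j<I}17(I-j)\,C_1D_*\,4^{j-1}\leqslant C_2D_*4^I
$$

for an absolute constant $C_2$. If $M<C_2D_*$, Eq. (4) holds trivially for $C\geqslant C_2$. Otherwise we take the largest $I\geqslant0$ with $C_2D_*4^I\leqslant M$, so that

$$
r_I^2\leqslant16\,C_2D_*/M . \tag{38}
$$

The whole computation then takes a number of operations polynomial in $2^N$ and $M$, and makes no use of $\beta$.

Suppose that $\delta(\phi_j,\psi)\leqslant r_j$ and $\beta\leqslant\gamma r_j^2$. By Eq. (35) and Hoeffding's inequality, more than half of the outputs of round $j$ are within $r_j/6$ of $\psi$, except with probability $e^{-17(I-j)/8}\leqslant8^{-(I-j)}$. In that case an output is selected, and it is within $r_j/3$ of one of these good outputs. It is therefore within $r_j/2=r_{j+1}$ of $\psi$ and within $2r_j$ of $\phi_j$, so it is accepted.

Let $j_*$ be the first index with $j_*=I$ or $\gamma r_{j_*}^2<\beta$. Then $r_{j_*}^2\leqslant r_I^2+\beta/\gamma$. Let $j_0$ be the first $j<j_*$ for which $\delta(\phi_{j+1},\psi)>r_{j+1}$, and let $j_0=j_*$ if there is none. The previous paragraph shows that $\Pr[j_0=j]\leqslant8^{-(I-j)}$ for $j<j_*$.

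By definition $\delta(\phi_{j_0},\psi)\leqslant r_{j_0}$, and each round $j\geqslant j_0$ moves the estimate by at most $2r_j$. Hence $\delta(\hat\psi,\psi)\leqslant5r_{j_0}$, and

$$
\mathbb E\,\delta(\hat\psi,\psi)^2\leqslant25\Big(r_{j_*}^2+\sum_{j<I}8^{-(I-j)}\,4^{I-j}\,r_I^2\Big)\leqslant50\,r_I^2+\frac{25\beta}{\gamma}.
$$

Together with Eqs. (11) and (38), this gives Eq. (4). $\blacksquare$
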